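# Sharp Limits of Fixed-Partition Alternating Projection for Matérn Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating projection solves Gaussian process (GP) linear systems by splitting $n$ points into $m$ fixed blocks of size $b$ and updating one block at a time. Wu et al. (2024) show that it halves the error in $O(b/\sigma^2)$ epochs, where $\sigma^2$ is the noise variance. We determine how much a better partition or selection rule can improve this. We consider Matérn-$\nu$ kernels in fixed dimension $d$ and i.i.d. inputs whose density on a cube is bounded above and below. We assume that $\sigma\le1$ and that $b^{2\nu}\sigma^{2d}$ is at least polylogarithmic in $n$. For worst-case right-hand sides, the optimal number of epochs over all partitions and all selection rules is
$$\Theta\Big(\frac b{\sigma^2}\min\big\{1,\ m^{1/d}(\sigma^2/n)^{1/(2\nu+d)}\big\}\Big).$$
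The partition of Wu et al. needs $\Theta(b/\sigma^2)$ epochs, even with two blocks. For right-hand sides drawn from the GP model, we find the exact order of the expected error under random selection, from $O(\log^2 n)$ epochs until these time scales. We do so for their partition and, when $d\ge2$, for an optimal one. No selection rule improves these curves uniformly in time by more than a constant factor.

## 1 INTRODUCTION

Exact GP inference on large datasets relies on iterative linear solvers. Wu et al. (2024) proposed alternating projection for this purpose and used it to train GPs on four million points. Their solver fixes a partition of the data, caches one Cholesky factor per block, and repeatedly solves the block with the largest residual. They prove that $t$ epochs shrink the squared error by $\exp(-t/\kappa')$. Here $\kappa'$ is the largest eigenvalue of any diagonal block divided by the smallest eigenvalue of the full matrix.

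There are several reasons to hope for a much better rate. The proof credits the greedy choice with only the progress of an average block. The partition ignores where the points lie. The bound deteriorates as blocks grow, although, as Wu et al. point out, a single block of size $n$ solves the system in one step. Finally, the right-hand sides that arise in regression are not adversarial. Known lower bounds do not settle these questions, because they concern particular rules on specially constructed matrices (Tu et al., 2017; Stich et al., 2017).

**Contributions.** We give lower bounds on typical Matérn kernel matrices (Assumption 1), with matching upper bounds.

1. For every partition into equal blocks, there is a vector of $\pm1$ labels on which *every* sequence of blocks is slow. The bound comes from an isoperimetric inequality. Sorting the data and reweighting the greedy rule attains it (Theorem 1).
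2. For labels drawn from the GP model, the error follows a power law before linear convergence sets in. We determine it for the partition of Wu et al. and, when $d\ge2$, for the best partition. Random selection is optimal up to constants among label-independent rules (Theorem 2).
3. A rule that inspects the labels cannot beat this curve by more than a constant unless it lags behind the curve earlier. Even then, it can reduce the number of epochs at most to roughly its square root (Theorem 3).

## 2 SETUP AND BACKGROUND

**Notation.** The identity matrix is $E$, and $E_I$ consists of its rows indexed by $I$. The indicator vector of $I$ is $1_I$. Unmarked matrix norms are Frobenius norms, and $\|W\|_K^2=\operatorname{tr}(W^\top KW)$. A *partition* divides $[n]$ into $m\ge2$ blocks of size $b=n/m$. It may depend on the inputs and hyperparameters, but is chosen before the right-hand side.

**Gaussian Process Regression.** Let $k$ be a Matérn kernel on $\mathbb R^d$ with smoothness $\nu>0$, fixed lengthscales and $k(x,x)=1$. Let $\mathcal H$ be its reproducing kernel Hilbert space, and set
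$$K=k(X,X)+\sigma^2E,\qquad 0<\sigma\le1,\qquad s=\nu+d/2 .$$

**Assumption 1.** The inputs $x_1,\dots,x_n$ are i.i.d. from a density on $[0,1)^d$ that is bounded above and away from zero. Moreover, $b^{2\nu}\sigma^{2d}\ge(C\log n)^{2s}$ for a sufficiently large constant $C$.

For fixed noise, this asks only that $b$ be polylogarithmic in $n$. The constants $c,C>0$, and those hidden in $\lesssim,\gtrsim,\asymp$, depend only on $d$, $\nu$, the lengthscales and the density bounds.

**Alternating Projection.** To solve $KW=B$ with $B\in\mathbb R^{n\times p}$, start from $W=0$ and $R=B$. Each step selects a block $I$ and sets
$$W_I\leftarrow W_I+K_{I,I}^{-1}R_I,\qquad R\leftarrow R-K_{:,I}K_{I,I}^{-1}R_I .$$
An epoch is $m$ steps. We write $W^{(t)}$ for the iterate after $t$ epochs and $W^*=K^{-1}B$.

Wu et al. use the *sequential partition*, whose blocks are consecutive runs of indices, and select the block maximizing $\|R_I\|$. Their rate parameter satisfies $\kappa'\le2b/\sigma^2$.

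**Two Length Scales.** Let $\ell$ be the largest power of two not exceeding $(\sigma^2/n)^{1/(2s)}$. This is the finest scale that the full dataset resolves through the noise. Let $h=m^{-1/d}$, the side of a cube holding about $b$ points.

## 3 METHOD

**High Level Approach.** The whitened error $Z=K^{-1/2}R$ satisfies $\|Z\|=\|W-W^*\|_K$. A step on block $I$ replaces $Z$ by $(E-\Pi_I)Z$, where
$$\Pi_I=K^{1/2}E_I^\top K_{I,I}^{-1}E_IK^{1/2}$$
is an orthogonal projection. For $z=K^{-1/2}v$ we have
$$\|z\|^2=\Phi(v):=v^\top K^{-1}v,\qquad\|\Pi_Iz\|^2=\Phi_I(v):=v_I^\top K_{I,I}^{-1}v_I .\tag{1}$$
These quantities are optimal values of kernel ridge regression:
$$\Phi_I(v)=\min_{f\in\mathcal H}\ \sigma^{-2}\sum_{i\in I}(v_i-f(x_i))^2+\|f\|_{\mathcal H}^2,\tag{2}$$
and $\Phi$ is the case $I=[n]$. The minimizer $f_I$ is linear in $v$.

A right-hand side is therefore slow when each block can fit it cheaply but the whole dataset cannot. Labels that are constant on each block cost $O(1)$ per block. The full fit, however, must pay for the points that lie within distance about $\ell$ of another block. Isoperimetry shows that no partition has few such points. Multiplying these labels by bump functions gives a large space of slow directions, whose dimension controls the error on random labels.

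**Sorted Partition.** To attain the lower bounds, we make the block boundaries small. Take the finest dyadic grid in which every cube holds at least $b$ inputs. List the inputs cube by cube, ordered by first coordinate within each cube, and cut the list into runs of length $b$. This construction does not use the hyperparameters.

**Block Selection.** Our upper bounds use either independent uniform selection or the GSQ rule of Nutini et al. (2022),
$$I=\arg\max_I\ \operatorname{tr}\big(R_I^\top K_{I,I}^{-1}R_I\big).\tag{3}$$

**Complexity.** Sorting takes $O(n\log n)$ time. With cached Cholesky factors, (3) costs $O(nbp)$ per step, the same order as the residual update.

## 4 CONVERGENCE

Under Assumption 1, all results below hold on one event of probability at least $1-1/n$ over the inputs. We condition on the inputs throughout. Proofs are in the supplementary material.

The results involve the following time scales and profiles.

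| Partition | Time scale $\kappa$ | Profile $N(t)$ |
|---|---|---|
| sequential | $\kappa_{\rm seq}=b/\sigma^2$ | $N_{\rm seq}(t)=(\kappa_{\rm seq}/t)^{d/(2s)}$ |
| arbitrary | $\kappa_{\rm opt}=(b/\sigma^2)\min\{1,\ell/h\}$ | $N_{\rm opt}(t)=1+(h/\ell)^{d-1}\,t^{-(d-1)/(2s-1)}$ |

A lower bound stated with $(\kappa,N)$ holds with $(\kappa_{\rm opt},N_{\rm opt})$ for every partition, and with $(\kappa_{\rm seq},N_{\rm seq})$ for the sequential partition.

**Theorem 1 (worst-case right-hand sides).**

*(a) Given the partition, there is a right-hand side in $\{\pm1\}^n$ such that, for every sequence of blocks and every $t$,*
$$\|W^{(t)}-W^*\|_K^2\ge(1-Ct/\kappa)\,\|W^*\|_K^2 .$$

*(b) With the sorted partition and rule (3), every $B$ satisfies*
$$\|W^{(t)}-W^*\|_K^2\le\exp(-ct/\kappa_{\rm opt})\,\|W^*\|_K^2 .$$

On the sequential partition, $\kappa'$ in the guarantee of Wu et al. thus cannot be replaced by anything of smaller order. This holds even for a rule that knows the solution and plans all its steps in advance. It also holds at $b=n/2$, so the one-step convergence at $b=n$ does not extend to two equal blocks.

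The best partition gains a factor of order $\max\{1,h/\ell\}$, where
$$h/\ell\asymp\big(\kappa_{\rm seq}\,m^{-2\nu/d}\big)^{1/(2\nu+d)} .$$
For $\nu=5/2$ and $d=3$, the gain is at most of order $\kappa_{\rm seq}^{1/8}$. Once $m\ge\kappa_{\rm seq}^{d/(2\nu)}$, no combination of partition and rule gains more than a constant.

We next let the columns of $B$ be independent $\mathcal N(0,K)$ vectors. This is the distribution of the labels under the model, and of the pathwise probe vectors of Lin et al. (2024). Since $\mathbb E\|W^*\|_K^2=np$, we define the relative error
$$\operatorname{Err}(t)=\|W^{(t)}-W^*\|_K^2/(np).$$

**Theorem 2 (model-distributed right-hand sides).**

*(a) If the block sequence is independent of $B$, then $\mathbb E\operatorname{Err}(t)\ge cN(t)/b$ for $1\le t\le c\kappa$.*

*(b) Uniform random selection gives $\mathbb E\operatorname{Err}(t)\le CN(t)/b$ for $C\log^2n\le t\le\kappa$. This holds for the sequential partition with $(\kappa_{\rm seq},N_{\rm seq})$ and, if $d\ge2$, for the sorted partition with $(\kappa_{\rm opt},N_{\rm opt})$.*

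For example, random selection on the sequential partition reaches expected error $\epsilon\ge C/b$ in
$$\Theta\big(\sigma^{-2}\,b^{-2\nu/d}\,\epsilon^{-1-2\nu/d}\big)$$
epochs, whenever this expression exceeds $C\log^2n$. Larger blocks therefore help at coarse tolerances, although they hurt in the worst case. Reaching error below $c/b$ takes $\Omega(b/\sigma^2)$ epochs.

Greedy rules depend on $B$, so Theorem 2(a) does not cover them. The next result covers every rule.

**Theorem 3 (adaptive rules).** *Let $B$ be as in Theorem 2.*

*(a) Fix $1\le\tau\le c\kappa$. With probability at least $1-e^{-pmN(\tau)}$, every sequence of blocks has $\operatorname{Err}(t)\ge cN(\tau)/b$ for all*
$$1\le t\le c\min\Big\{\tau,\ \sqrt{pN(\tau)\,\tau/\log m}\Big\}.$$

*(b) For each $A\ge1$ there is $c_A>0$ with the following property. Let $C\log^8n\le t\le c_A\kappa$. If a rule satisfies $\mathbb E\operatorname{Err}(u)\le AN(u)/b$ for all integers $u\in[t^{1/4},t]$, then $\mathbb E\operatorname{Err}(t)\ge c_AN(t)/b$.*

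By (a), every rule needs $\Omega(\sqrt{\kappa/\log m})$ epochs to bring the error below $c/b$ on typical labels. By (b), a rule that keeps up with the guarantee for random selection can improve on it only by a constant factor.

## 5 RELATED WORK

The closest lower bound is due to Tu et al. (2017). They show that uniform selection from any fixed partition is slow on matrices $\alpha E+\beta11^\top$, from a worst-case start. The blockwise constant vectors that we use are the slow directions of their example. Stich et al. (2017) use a matrix of the same form to show that greedy coordinate selection may gain only a constant over uniform selection. Such matrices have no geometry, so all equal partitions are equivalent. To our knowledge, neither the optimal rate over partitions nor the profiles in Theorem 2 were known for Matérn matrices.

Spatial subdomains have long been used in kernel interpolation (Beatson et al., 2001), and gluing local functions is standard in domain decomposition (Toselli and Widlund, 2005). Methods that draw fresh blocks at each step can be much faster than fixed-partition methods (Tu et al., 2017; Rathore et al., 2025). They give up the fixed set of cached factorizations and fall outside our bounds.

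Several of our tools are borrowed. Lemma 1 is a form of Gao's (2015) quantum union bound, proved as in O'Donnell and Venkateswaran (2022). Counting eigenvalues through local polynomial approximation goes back to Birman and Solomyak (1967). The staged argument for Theorem 2(b) follows the idea of spectral profile bounds for Markov chains (Goel et al., 2006).

## 6 CONCLUSION

Under Assumption 1, the best worst-case rate of fixed-partition alternating projection is set by the least possible size of a block's boundary at resolution $\ell$. Sorting the data attains this rate. On model-distributed labels, the method follows an explicit power law.

Some questions remain open. Theorem 3 does not exclude a label-dependent rule that lags early and overtakes random selection later. We have not shown that the unweighted greedy rule attains $\kappa_{\rm opt}$, or that our lower bounds gain a factor $\log(1/\epsilon)$ at high precision. Theorems 2 and 3 do not cover Rademacher probes. All results concern solver error rather than test error, and the constants may be large in high dimension.

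---

# Supplementary Material

## A Preliminaries

**Cells and Windows.** A *$\delta$-cell* is a half-open dyadic cube of side $\delta$ in $[0,1)^d$. A *$\delta$-window* is any cube of side $2\delta$ formed by $2^d$ such cells, so windows overlap. For a cube $Q$, let $aQ$ be its closed concentric dilation by $a$. We write $|Q|$ for the number of inputs in $Q$, and identify index sets with sets of inputs. Let $q=\lfloor s\rfloor$.

**Regular Designs.** Let $\vartheta$ be a small power of two, chosen in Lemma 2 in terms of $d$ and $q$. The event in §4 is the following.

- **(R1)** Every $\delta$-cell with $\delta\ge\vartheta\ell$ holds $\asymp n\delta^d$ inputs.
- **(R2)** For each sequential block $I$, every $\delta$-cell with $\delta\ge(\sigma^2/b)^{1/(2s)}$ holds $\asymp b\delta^d$ inputs of $I$. Every $\ell$-cell holds $\gtrsim n\ell^d$ inputs outside $I$.

There are $O(n^2)$ such counts. Each is binomial, with mean of the stated order, and Assumption 1 makes that mean at least a large multiple of $\log n$. By Chernoff's bound, all counts are within a factor two of their means with probability at least $1-1/n$. We also use $n/\sigma^2\asymp\ell^{-2s}$ repeatedly.

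**Sobolev Spaces.** We have $\mathcal H=H^s(\mathbb R^d)$ with equivalent norms (Wendland, 2004, Ch. 10), and $\sup|f|\le\|f\|_{\mathcal H}$.

For a cube $Q$ of side $\delta$, let $\pi_Qf$ be the $L^2(Q)$ projection of $f$ onto polynomials of degree at most $q$. The Bramble–Hilbert lemma (Dupont and Scott, 1980), Sobolev embedding and scaling give
$$\sup_Q|f-\pi_Qf|^2\lesssim\delta^{2\nu}|f|_{s,Q}^2 ,\tag{4}$$
where $|f|_{s,Q}$ is the Sobolev–Slobodeckij seminorm. Any family of cubes with bounded overlap satisfies $\sum_Q|f|_{s,Q}^2\lesssim\|f\|_{\mathcal H}^2$.

**Profiles.** Let $\gamma=d/(2s)<1$. Both profiles are nonincreasing, are at least $1$ on $(0,\kappa]$, and satisfy
$$N(u)\le(u'/u)^\gamma N(u')\qquad(u\le u').\tag{5}$$

**Lemma 1.** *Let $M=(E-\Pi_{I_T})\cdots(E-\Pi_{I_1})$ and $L=\sum_j\|\Pi_{I_j}Y\|^2$ for a matrix $Y$. Then*
$$\|Y\|^2-\|MY\|^2\le4L,\qquad\langle Y,Y-MY\rangle\le2L,\qquad\|Y-MY\|^2\le L .$$
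*The same bounds hold for $M^\top$.*

*Proof.* Let $Y_j$ be the result of the first $j$ steps, and put $\Delta=\sum_j\|\Pi_{I_j}Y_{j-1}\|^2=\|Y\|^2-\|MY\|^2$. By Cauchy–Schwarz,
$$\langle Y,Y-MY\rangle=\sum_j\langle\Pi_{I_j}Y,\Pi_{I_j}Y_{j-1}\rangle\le\sqrt{L\Delta}.$$
Hence
$$0\le\|Y-MY\|^2=2\langle Y,Y-MY\rangle-\Delta\le2\sqrt{L\Delta}-\Delta\le L.$$
This forces $\Delta\le4L$, and all three bounds follow. Reversing the sequence gives the claim for $M^\top$. ∎

## B Slow Directions in Every Partition

For a region $Q$, let $\operatorname{mix}(I,Q)=\min\{|Q\cap I|,|Q\setminus I|\}$. This quantity is monotone in $Q$.

For an $\ell$-window $\Omega$, let $\|v\|_\Omega$ be the Euclidean norm of $v$ over the inputs in $\Omega$. Let $e_\Omega(v)$ be the distance in this norm from $v$ to the polynomials of degree at most $q$. Define the quadratic form
$$\Psi(v)=\sigma^{-2}\sum_{\ell\text{-windows }\Omega}e_\Omega(v)^2 .$$

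**Lemma 2.** *For every partition and every $v$:*

1. *$\Psi(v)\lesssim\Phi(v)$.*
2. *$e_\Omega(1_I)^2\gtrsim\operatorname{mix}(I,\Omega)$.*
3. *$\Psi(v)\lesssim\sum_I\Psi(1_Iv)$, where $1_Iv$ is the entrywise product.*

*Proof.* For any $f\in\mathcal H$, (4) and (R1) give
$$e_\Omega(v)^2\lesssim\|v-f\|_\Omega^2+n\ell^{2s}|f|_{s,\Omega}^2.$$
Summing over windows and using (2) proves part 1.

Let $P$ be a polynomial of degree at most $2q$. Equivalence of norms and scaling give $\sup_\Omega|\nabla P|\lesssim\ell^{-1}\sup_\Omega|P|$. If $\vartheta$ is small enough, $|P|$ is therefore at least half its supremum on some $\vartheta\ell$-cell of $\Omega$. By (R1),
$$\sup_\Omega|P|^2\lesssim\|P\|_\Omega^2/|\Omega| .\tag{6}$$

For part 2, suppose that $\operatorname{mix}(I,\Omega)>0$ and that $\|1_I-P\|_\Omega^2\le\varepsilon\operatorname{mix}(I,\Omega)$, where $\deg P\le q$ and $\varepsilon<1/4$. By (6), $\sup_\Omega|P|\lesssim1$. Thus $|P(1-P)|\lesssim|P-1_I|$ at every input in $\Omega$. Applying (6) to $P(1-P)$ gives $\sup_\Omega|P(1-P)|^2\lesssim\varepsilon$.

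For a small enough constant $\varepsilon$, it follows that $P$ never equals $1/2$ on $\Omega$. By connectedness, $P$ stays on one side of $1/2$. Then $\|1_I-P\|_\Omega^2\ge\operatorname{mix}(I,\Omega)/4$, a contradiction.

For part 3, fix $\Omega$ and call a block *small* if $|I\cap\Omega|\le\varepsilon|\Omega|$. If $u$ is supported on a small block, (6) gives
$$|\langle u,P\rangle_\Omega|\le C\sqrt\varepsilon\,\|u\|_\Omega\|P\|_\Omega .$$
For a small constant $\varepsilon$, this implies $e_\Omega(u)^2\ge\|u\|_\Omega^2/2$. Since blocks are disjoint,
$$e_\Omega\Big(\sum_{I\text{ small}}1_Iv\Big)^2\le\sum_{I\text{ small}}\|1_Iv\|_\Omega^2\le2\sum_{I\text{ small}}e_\Omega(1_Iv)^2 .$$
At most $1/\varepsilon$ blocks are not small, and the triangle inequality handles them. ∎

**Lemma 3 (isoperimetry).** *Let $\delta\ge\ell$, and let $Q$ be a cube of side at least $2\delta$ that is a union of $\delta$-cells. With $a=\operatorname{mix}(I,Q)$,*
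$$\sum_{\delta\text{-windows }\Omega\subset Q}\operatorname{mix}(I,\Omega)\gtrsim\min\{a,\ \delta n^{1/d}a^{1-1/d}\}.$$

*Proof.* By symmetry between $I$ and its complement, assume $a=|I\cap Q|>0$. Call a cell of $Q$ *full* if more than three quarters of its inputs belong to $I$.

Any other cell $Q'$ has $\operatorname{mix}(I,Q')\ge|I\cap Q'|/3$. Each cell lies in a window inside $Q$, and each window has $2^d$ cells. So if the non-full cells hold at least $a/2$ points of $I$, the sum is $\gtrsim a$.

Otherwise, the full cells hold between $a/2$ and $4a/3$ inputs. Since $|Q|\ge2a$, the non-full cells hold at least $2a/3$. By (R1), there are $\gtrsim a/(n\delta^d)$ cells of each kind.

In a $d$-dimensional cubic grid, a set of $J\ge1$ vertices comprising at most half the grid has at least $J^{1-1/d}$ edges to its complement (Bollobás and Leader, 1991). Hence there are $\gtrsim(a/(n\delta^d))^{1-1/d}$ adjacent pairs consisting of a full and a non-full cell. Each pair lies in a window with $\operatorname{mix}\gtrsim n\delta^d$, and each window contains $O(1)$ pairs. ∎

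Apply Lemma 3 to the unit cube, where $a=b$, and then Lemma 2(2). This gives $\Psi(1_I)\gtrsim\kappa_{\rm opt}$ for every block of every partition. For a sequential block, (R2) gives
$$\operatorname{mix}(I,\Omega)\gtrsim|I\cap\Omega|\quad\text{for every $\ell$-window }\Omega,\tag{7}$$
and hence $\Psi(1_I)\gtrsim\kappa_{\rm seq}$. Testing (2) with a fixed bump function equal to one on the unit cube bounds $\Phi_I(1_I)$. In both cases,
$$\Psi(1_I)\gtrsim\kappa,\qquad\Phi_I(1_I)\lesssim1 .\tag{8}$$

**Lemma 4.** *Let $1\le\tau\le c\kappa$. Each block $I$ supports a space $V_I$ of dimension $\gtrsim N(\tau)$ on which $\Psi(v)\ge\tau\Phi_I(v)$.*

*Proof.* For a $\delta$-cell $Q$ with $\delta\ge\ell$, let $\beta(Q)$ be the sum of $\operatorname{mix}(I,\Omega)$ over the $\ell$-windows $\Omega\subset3Q$. We first show that it suffices to find $\gtrsim N(\tau)$ cells of a common side $\delta$ satisfying
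$$\sigma^{-2}\delta^{2\nu}\beta(Q)\ge C_0\tau\tag{9}$$
for a large constant $C_0$.

Keep at least a $5^{-d}$ fraction of these cells, so that the cubes $5Q$ have disjoint interiors. Let $\psi_Q$ be translated and scaled copies of one smooth bump, equal to one on $3Q$ and supported inside $5Q$.

The function $f=\sum_Qa_Q\psi_Q$ has squared $L^2$ norm $\lesssim\delta^d\|a\|^2$ and squared $H^{q+1}$ norm $\lesssim\delta^{d-2(q+1)}\|a\|^2$. Interpolation gives $\|f\|_{\mathcal H}^2\lesssim\delta^{-2\nu}\|a\|^2$. For $v=1_If(X)$, (2) and Lemma 2(2) yield
$$\Phi_I(v)\lesssim\delta^{-2\nu}\|a\|^2,\qquad\Psi(v)\gtrsim\sigma^{-2}\sum_Qa_Q^2\,\beta(Q).$$
So $a\mapsto v$ is injective, and its range is the required space.

*Sequential partition.* Let $\delta$ be the smallest power of two with $b\delta^{2s}/\sigma^2\ge C\tau$. Then $(\sigma^2/b)^{1/(2s)}\le\delta\le1$. By (7) and (R2), every $\delta$-cell has $\beta(Q)\gtrsim b\delta^d$. Thus all $\delta^{-d}\asymp N_{\rm seq}(\tau)$ cells satisfy (9).

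*Arbitrary partition.* Let $\rho$ be the smallest power of two with $(\rho/\ell)^{2s-1}\ge C\tau$, so that
$$N_{\rm opt}(\tau)\asymp1+(h/\rho)^{d-1}.$$
If $\rho>h/2$, take $V_I=\operatorname{span}\{1_I\}$ and use (8).

Suppose now that $\rho\le h/2$. For a cell $Q$ of side at least $\rho$, let $\mu(Q)$ be the sum of $\operatorname{mix}(I,\Omega')$ over the $\rho$-windows $\Omega'$ whose lowest corner lies in $Q$. The function $\mu$ is additive and has three properties.

- Each $\rho$-cell has $\mu\lesssim n\rho^d$, by (R1).
- The unit cube has $\mu\gtrsim b\rho/h=n\rho^d(h/\rho)^{d-1}$, by Lemma 3 at scale $\rho$.
- We have $\beta(Q)\gtrsim(\ell/\rho)\mu(Q)$. To see this, apply Lemma 3 at scale $\ell$ inside each $\Omega'$. There $a\lesssim n\rho^d$, so the lower bound is $\gtrsim a\ell/\rho$. The windows $\Omega'$ lie in $3Q$ and have bounded overlap.

Call a $\delta$-cell with $\delta\ge\rho$ *heavy* if $\mu(Q)\ge c_0n\rho^d(\rho/\delta)^{2\nu}$. Choose the constant $c_0$ so that the unit cube is heavy. Let $J$ be the largest number of heavy cells of any one side.

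Every $\rho$-cell either is heavy or lies in a non-heavy cell whose parent is heavy. Therefore
$$\mu([0,1)^d)\lesssim Jn\rho^d+\sum_{\text{dyadic }\delta\ge\rho}2^dJ\,n\rho^d(\rho/\delta)^{2\nu}\lesssim Jn\rho^d .$$
It follows that $J\gtrsim(h/\rho)^{d-1}\gtrsim N_{\rm opt}(\tau)$. Each heavy cell satisfies
$$\sigma^{-2}\delta^{2\nu}\beta(Q)\gtrsim(n/\sigma^2)\,\ell\rho^{2s-1}\asymp(\rho/\ell)^{2s-1},$$
which gives (9). ∎

**Lemma 5.** *Let $1\le\tau\le c\kappa$, and let $G$ be a set of at least $m/2$ blocks. There is a subspace $U_G\subset\mathbb R^n$ of dimension $\gtrsim mN(\tau)$ such that every $z\in U_G$ satisfies*
$$\Pi_Iz=0\ \text{ for }I\notin G,\qquad\sum_{I\in G}\|\Pi_Iz\|^2\le\|z\|^2/\tau .$$

*Proof.* Apply Lemma 4 with $C_1\tau$ for a large constant $C_1$, and let $V=\bigoplus_{I\in G}V_I$. By (5), $\dim V\gtrsim mN(\tau)$.

Give $V$ the squared norm $\sum_I\Psi(1_Iv)$. In an orthonormal basis adapted to the direct sum, the matrix of $\Psi$ has unit diagonal. Its eigenvalues are at most $C$ by Lemma 2(3). Comparing with the trace, at least $\dim V/(2C)$ of them are at least $1/2$. On the span $V'$ of the corresponding eigenvectors,
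$$\Phi(v)\gtrsim\Psi(v)\ge\tfrac12\sum_I\Psi(1_Iv)\ge\tfrac12C_1\tau\sum_I\Phi_I(v).$$
By (1), $U_G=K^{-1/2}V'$ has the stated properties. ∎

## C Upper Bounds on the Number of Slow Directions

Consider the sorted partition. Cut each cube of its grid, perpendicular to the first axis, wherever the block changes. This tiles $[0,1)^d$ by boxes $D$, each holding inputs of only one block. Every grid cube holds at least $b$ inputs, so each block has at most two boxes.

Let $H$ be the larger of $\ell$ and the grid side. By (R1), $H\lesssim\max\{h,\ell\}$. For dyadic $\delta\in[\ell,H]$, let $\mathcal B_\delta(D)$ be the set of $\delta$-cells $Q$ such that $3Q$ meets $\partial D$. There are $\lesssim(H/\delta)^{d-1}$ of them.

Given $v$, let $f_D=f_I$ be the minimizer in (2) for the block $I$ of the box $D$. Define
$$\Gamma_\delta(D)=\delta^{-2\nu}\sum_{Q\in\mathcal B_\delta(D)}\sup_{3Q}|f_D|^2 .$$

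**Lemma 6 (gluing).** *For the sorted partition,*
$$\Phi(v)\lesssim\sum_I\Phi_I(v)+\sum_D\ \sum_{\text{dyadic }\delta\in[\ell,H]}\Gamma_\delta(D).$$

*Proof.* Let $F$ equal $f_D$ on each box $D$ and vanish outside the unit cube. Choose a smooth $\eta$ supported in $[-1,1]^d$, with integral one and vanishing moments of orders $1,\dots,q$. We test the formula for $\Phi$ with $f=F*\ell^{-d}\eta(\cdot/\ell)$. By (2),
$$\sigma^{-2}\|v-F(X)\|^2+\sum_D\|f_D\|_{\mathcal H}^2\le2\sum_I\Phi_I(v).\tag{10}$$

*Data fit.* Let $Q$ be an $\ell$-cell. If $3Q$ lies in one box $D$, polynomial reproduction and (4) give
$$\sup_Q|F-f|^2\lesssim\ell^{2\nu}|f_D|_{s,3Q}^2 .$$
Otherwise, $3Q$ meets the boundary of every box that it meets, and
$$\sup_Q|F-f|^2\lesssim\sum_{D:\,Q\in\mathcal B_\ell(D)}\sup_{3Q}|f_D|^2 .$$
Since $\sigma^{-2}|Q|\lesssim\ell^{-2\nu}$, we obtain
$$\sigma^{-2}\|F(X)-f(X)\|^2\lesssim\sum_D\big(\|f_D\|_{\mathcal H}^2+\Gamma_\ell(D)\big).\tag{11}$$

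*Smoothness.* Rapid decay of $\hat\eta$ gives the first inequality in
$$(1+|\xi|)^{2s}|\hat\eta(\ell\xi)|^2\lesssim1+\min\{|\xi|,\ell^{-1}\}^{2s}\lesssim1+\int_{|u|\ge\ell}\frac{|e^{iu\cdot\xi}-1|^{2q+2}}{|u|^{2s+d}}\,du .$$
For the second, restrict the integral to $a\le|u|\le2a$ with $a=\max\{\ell,1/|\xi|\}$. The average of the numerator on this annulus is bounded below because $a|\xi|\ge1$.

Write $\Delta_u$ for the difference of order $q+1$ with step $u$. Plancherel's theorem gives
$$\|f\|_{\mathcal H}^2\lesssim\|F\|_{L^2}^2+\int_{|u|\ge\ell}\|\Delta_uF\|_{L^2}^2\,|u|^{-2s-d}\,du .$$
If the points $x,x+u,\dots,x+(q+1)u$ lie in one box $D$, then $\Delta_uF(x)=\Delta_uf_D(x)$. Otherwise, each of these points that lies in a box is within $(q+1)|u|$ of that box's boundary. Hence
$$\|\Delta_uF\|_{L^2}^2\lesssim\sum_D\Big(\|\Delta_uf_D\|_{L^2}^2+\int_{\{x\in D:\ \operatorname{dist}(x,\partial D)\le(q+1)|u|\}}|f_D|^2\Big).$$
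Because $0<s<q+1$, the first term integrates against $|u|^{-2s-d}$ to $O(\|f_D\|_{\mathcal H}^2)$. The second integrates to at most a constant times
$$\int_D|f_D(x)|^2\max\{\ell,\operatorname{dist}(x,\partial D)\}^{-2s}\,dx .$$
For $x\in D$, round this maximum up to a power of two $\delta\in[\ell,H]$. The $\delta$-cell containing $x$ belongs to $\mathcal B_\delta(D)$. Since $2s-d=2\nu$, the integral is $\lesssim\sum_\delta\Gamma_\delta(D)$. Combining this with (10) and (11) proves the lemma. ∎

**Lemma 7.** *Let $S=\sum_I\Pi_I$.*

1. *For the sorted partition, $S\succeq(c/\kappa_{\rm opt})E$.*
2. *In both cases of Theorem 2(b), and for $C\log n\le\tau\le\kappa$, the matrix $S$ has $\lesssim mN(\tau)$ eigenvalues below $1/\tau$.*

*Proof.* By (1) and the min–max principle, $S$ has at most $J$ eigenvalues below $1/\tau$ if $\Phi\le\tau\sum_I\Phi_I$ on a subspace of codimension $J$.

*Part 1.* If $h<\ell$, then
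$$\Phi(v)\le\sigma^{-2}\|v\|^2\le2\kappa_{\rm opt}\sum_I\Phi_I(v).$$
If $h\ge\ell$, then $\Gamma_\delta(D)\lesssim\delta^{-2\nu}(h/\delta)^{d-1}\|f_D\|_{\mathcal H}^2$. These coefficients sum over $\delta$ to $\lesssim\ell^{-2\nu}(h/\ell)^{d-1}\asymp\kappa_{\rm opt}$. Lemma 6 and (10) give the claim.

*Part 2, sequential partition.* Let $\delta$ be the largest power of two with $b\delta^{2s}/\sigma^2\le c\tau$. Then $(\sigma^2/b)^{1/(2s)}\le\delta\le1$. Impose $\pi_Qf_I=0$ for all blocks $I$ and all $\delta$-cells $Q$. These are $\lesssim m\delta^{-d}\asymp mN_{\rm seq}(\tau)$ linear conditions on $v$.

By (4) and (R2), $\sum_{i\in I}f_I(x_i)^2\lesssim b\delta^{2s}\|f_I\|_{\mathcal H}^2$. Consequently,
$$\Phi(v)\le\sigma^{-2}\|v\|^2\le C(1+b\delta^{2s}/\sigma^2)\sum_I\Phi_I(v)\le\tau\sum_I\Phi_I(v).$$

*Part 2, sorted partition.* Let $\rho$ be the largest power of two in $[\ell,H]$ with $(\rho/\ell)^{2s-1}\le c\tau$. Impose $\pi_{3Q}f_D=0$ for every box $D$, every dyadic $\delta\in[\rho,H]$ and every $Q\in\mathcal B_\delta(D)$. Since $d\ge2$, the number of conditions is
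$$\lesssim m\sum_{\delta\in[\rho,H]}(H/\delta)^{d-1}\lesssim m(H/\rho)^{d-1}\lesssim mN_{\rm opt}(\tau).$$

At each of the $O(\log n)$ scales $\delta\ge\rho$, (4) gives $\Gamma_\delta(D)\lesssim\|f_D\|_{\mathcal H}^2$.

For $\delta<\rho$, every cell of $\mathcal B_\delta(D)$ lies in a cell of $\mathcal B_\rho(D)$. Each of the latter contains $\lesssim(\rho/\delta)^{d-1}$ of the former, because $\partial D$ lies in $2d$ coordinate hyperplanes. Thus $\Gamma_\delta(D)\lesssim(\rho/\delta)^{2s-1}\Gamma_\rho(D)$. Lemma 6 now gives
$$\Phi(v)\le C\big(\log n+(\rho/\ell)^{2s-1}\big)\sum_I\Phi_I(v)\le\tau\sum_I\Phi_I(v).\qquad∎$$

## D Proofs of the Theorems

**Proof of Theorem 1.** (a) Let $y=\sum_I\varepsilon_I1_I$ with signs $\varepsilon_I\in\{\pm1\}$. The average of $\Phi(y)$ over all choices of signs is $\sum_I\Phi(1_I)$. By Lemma 2(1) and (8), some choice satisfies
$$\Phi(y)\gtrsim m\kappa,\qquad\Phi_I(y)\lesssim1\ \text{ for every }I.$$
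Apply Lemma 1 to $K^{-1/2}y$. Any $tm$ steps reduce the squared error by $O(tm)$, while its initial value is $\Phi(y)\gtrsim m\kappa$.

(b) Rule (3) maximizes $\|\Pi_IZ\|^2$. By Lemma 7(1), each step reduces $\|Z\|^2$ by at least
$$\operatorname{tr}(Z^\top SZ)/m\ge c\|Z\|^2/(m\kappa_{\rm opt}).$$
Iterating over $tm$ steps gives the claim. ∎

In the remaining proofs, the initial error $Z_0=K^{-1/2}B$ has independent standard Gaussian entries, and $Z_j$ denotes the error after $j$ steps.

**Proof of Theorem 2.** (a) Condition on the block sequence, and let $M$ be the product of its $tm$ projections. Then $\mathbb E\operatorname{Err}(t)=\|M\|^2/n$.

Let $G$ be the set of blocks visited at most $2t$ times, so that $|G|\ge m/2$. Apply Lemma 5 with $\tau=16t$. For a unit vector $z\in U_G$, the quantity $L$ of Lemma 1 is at most $1/8$, and hence $\|Mz\|^2\ge1/2$. Summing over an orthonormal basis of $U_G$ gives $\|M\|^2\gtrsim mN(t)$.

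(b) Let $M_j$ be the product of the first $j$ random projections. Put $\Sigma_j=\mathbb E[M_jM_j^\top]$ and $a_j=\operatorname{tr}\Sigma_j$. Then
$$0\preceq\Sigma_j\preceq E,\qquad a_{j+1}=a_j-\operatorname{tr}(S\Sigma_j)/m .$$
Let $J_\tau$ be the number of eigenvalues of $S$ below $1/\tau$. Since $\Sigma_j\preceq E$, their eigenvectors account for at most $J_\tau$ of the trace of $\Sigma_j$. Therefore $\operatorname{tr}(S\Sigma_j)\ge(a_j-J_\tau)/\tau$, and
$$a_{j+um}\le J_\tau+e^{-u/\tau}a_j .\tag{12}$$

Set $\tau_i=2^i\lceil C\log n\rceil$. By Lemma 7(2), there is $C_2\ge1$ with $J_{\tau_i}\le C_2mN(\tau_i)$ whenever $\tau_i\le\kappa$. Divide time into stages. Stage $0$ lasts $\lceil\tau_0\log n\rceil$ epochs, and stage $i\ge1$ lasts $2\tau_i$ epochs.

We claim that the trace is at most $2C_2mN(\tau_i)$ after stage $i$. For $i=0$, this follows from (12) and $a_0=n$. For $i\ge1$, induction with (12) and (5) bounds the trace by
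$$(1+4e^{-2})C_2mN(\tau_i)\le2C_2mN(\tau_i).$$
If $t\ge C\log^2n$, the last stage completed by epoch $t$ has $t/16\le\tau_i\le t$. Since $a_j$ is nonincreasing, $\mathbb E\operatorname{Err}(t)=a_{tm}/n\lesssim N(t)/b$. ∎

**Proof of Theorem 3.** Fix integers $1\le t_0\le t$ and a number $1\le\tau\le c\kappa$. Let $T=tm$ and $\theta=(1+\gamma)/2$. Give step $j$ the weight $\omega_j=(T/j)^\theta$, so that $\sum_{j\le T}\omega_j\le T/(1-\theta)$.

For a sequence of $T$ blocks, let $G$ be the set of blocks whose visits have total weight at most $2t/(1-\theta)$. Then $|G|\ge m/2$. Let $Y=Y_G$ be the columnwise projection of $Z_0$ onto the space $U_G$ of Lemma 5. That lemma gives
$$\sum_{j\le T}\omega_j\|\Pi_{I_j}Y\|^2\le C\frac t\tau\|Y\|^2,\qquad\sum_{j\le t_0m}\|\Pi_{I_j}Y\|^2\le\zeta\|Y\|^2,\tag{13}$$
where $\zeta=C(t_0/t)^\theta\,t/\tau$.

*Claim.* Suppose that
$$\zeta\le c,\qquad\zeta\,t_0\log m\le c\,pN(\tau).\tag{14}$$
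Then, with probability at least $1-e^{-pmN(\tau)}$, every sequence satisfies
$$\|Y\|^2\ge c_1pmN(\tau),\qquad\langle Y,Z_{t_0m}\rangle\ge\|Y\|^2/2 .\tag{15}$$

For fixed $G$, the variable $\|Y_G\|^2$ is chi-squared with $r\gtrsim pmN(\tau)$ degrees of freedom. We have $\Pr(\chi_r^2\le xr)\le(ex)^{r/2}$ for $0<x<1$, and there are at most $2^m$ sets $G$. For small enough $c_1$, the first inequality in (15) therefore holds for all $G$ except with probability $\frac12e^{-pmN(\tau)}$.

Now fix $G$ and a prefix of $t_0m$ blocks that can occur together with $G$. Let $M$ be the product for this prefix. Since $\langle Y,Z_0-Y\rangle=0$,
$$\langle Y,MZ_0\rangle=\langle Y,MY\rangle+\langle M^\top Y-Y,\ Z_0-Y\rangle .$$
By Lemma 1 and (13), the first term is at least $\frac34\|Y\|^2$. The matrix $Z_0-Y$ is independent of $Y$. Given $Y$, the second term is therefore a centered Gaussian with variance at most
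$$\|M^\top Y-Y\|^2\le\zeta\|Y\|^2 .$$
When $\|Y\|^2\ge c_1pmN(\tau)$, this term falls below $-\frac14\|Y\|^2$ with conditional probability at most $\exp(-c_1pmN(\tau)/(32\zeta))$.

There are at most $m^{2t_0m}$ pairs consisting of a set $G$ and a prefix. By (14), their total failure probability is at most $\frac12e^{-pmN(\tau)}$. This proves the claim.

(a) Let $t_0=t$ be the largest integer in the stated range, so that (14) holds. By (15) and Cauchy–Schwarz,
$$\|Z_T\|^2\ge\|Y\|^2/4\gtrsim pmN(\tau).$$
Earlier epochs follow because the error is nonincreasing.

(b) Take $t_0=\lceil t^{1/4}\rceil$ and $\tau=\Lambda t$, where $\Lambda$ is large and depends on $A$. The condition $t\le c_A\kappa$ ensures that $\tau\le c\kappa$. Since $\theta>1/2$ and $t\ge\log^8n$,
$$\zeta\lesssim1/\Lambda,\qquad\zeta\,t_0\log m\lesssim t^{-1/8}\log m/\Lambda\le1/\Lambda .$$
Thus (14) holds.

Consider the weighted decrease in error after epoch $t_0$,
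$$\mathcal D=\sum_{t_0m<j\le T}\omega_j^{-1}\|\Pi_{I_j}Z_{j-1}\|^2 .$$
For $u=2^it_0<t$, the steps between epochs $u$ and $2u$ contribute at most $(2u/t)^\theta\|Z_{um}\|^2$. The hypothesis on the rule, (5) and $\theta>\gamma$ give
$$\mathbb E\mathcal D\lesssim ApmN(t)\sum_u(u/t)^{\theta-\gamma}\lesssim A\Lambda^\gamma pmN(\tau).$$
By Markov's inequality, with probability at least $\frac12-e^{-2}>\frac13$, both (15) and $\mathcal D\le2\mathbb E\mathcal D$ hold. On this event, Cauchy–Schwarz and (13) give
$$|\langle Y,Z_{t_0m}-Z_T\rangle|=\Big|\sum_{t_0m<j\le T}\langle\Pi_{I_j}Y,\Pi_{I_j}Z_{j-1}\rangle\Big|\lesssim\Lambda^{-1/2}\|Y\|\sqrt{\mathcal D}\lesssim\sqrt{A\Lambda^{\gamma-1}}\,\|Y\|^2 .$$
Choose $\Lambda=(CA)^{1/(1-\gamma)}$, so that the left side is at most $\|Y\|^2/4$. Then $\langle Y,Z_T\rangle\ge\|Y\|^2/4$, and hence
$$\|Z_T\|^2\ge\|Y\|^2/16\gtrsim\Lambda^{-\gamma}pmN(t).$$
Taking expectations and dividing by $np$ completes the proof. ∎
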